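# An algebraic cone with a negative-curvature normal barrier and no hyperbolic lift

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a regular convex cone in $\mathbb R^{1491}$ that is defined by finitely many homogeneous polynomial inequalities, has a normal barrier with negative curvature, and is not an affine image of an affine section of any hyperbolicity cone. Kriebel's recent answer to a question of Tunçel is a cone that is not a hyperbolicity cone but has a second-order cone lift. Our example shows that negative-curvature barriers reach algebraic sets that hyperbolic programming cannot represent exactly with any finite number of auxiliary variables. The cone is a moment relaxation cut by a translation- and dilation-invariant family of inequalities. Its barrier is a sum of log-determinants and one cut-off logarithm. We do not compute the barrier parameter.

## 1 The problem and the example

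Tunçel [1, Open Problem 1] asked whether hyperbolicity cones are the only algebraic convex cones with a negative-curvature normal barrier. We call a cone *algebraic* if it is the solution set of finitely many homogeneous polynomial inequalities $g_i\ge0$, and *regular* if it is closed, convex, pointed and full-dimensional. A *normal* barrier is self-concordant and logarithmically homogeneous. It has *negative curvature* if

$$D^3F(m)[h,u,u]\le0\qquad(m\in\operatorname{int}K,\ h\in K,\ u\text{ arbitrary}).\tag{1}$$

Hyperbolic barriers have this property [5], and it underlies the long-step, superlinear and primal–dual estimates of [3, 4].

Kriebel [2] proved that $\{x,y,z\ge0: xy^2\ge z^3\}$ has such a barrier and is not a hyperbolicity cone. That cone is, however, a projection of $\{x,y,z,w\ge0: xz\ge w^2,\ wy\ge z^2\}$. His example therefore leaves open whether (1) reaches any algebraic set beyond hyperbolic programming.

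Say that a set has a *hyperbolic lift* if it is an affine image of an affine section of a closed hyperbolicity cone. Products of hyperbolicity cones are hyperbolicity cones, so this allows any finite number of hyperbolic constraints and auxiliary variables.

Let $\xi=(x,y)$ with $x\in\mathbb R^5$ and $y\in\mathbb R^{7\times5}$. Give the entries of $x$ weight 1 and those of $y$ weight 2. Let $R$ and $V$ be the spaces of real polynomials in $\xi$ of weighted degree at most 2 and at most 4. Then $\dim V=1491$, and products of two elements of $R$ span $V$. Unadorned norms are Euclidean, and functionals act on arrays entrywise. With indices modulo 5, put

$$X_k=\sum_{i=1}^5x_i^2x_{i+k}^2,\qquad q_\kappa=X_0-\kappa X_1+(\kappa^2-2)X_2 .$$

For $\theta=(a,\sigma)\in\mathbb R^5\times(\mathbb R^2\setminus\{0\})$, $c\in\mathbb R^{7\times5}$ and a constant $L>0$, define

$$\begin{aligned}\kappa(\sigma)&=2-\tfrac14\bigl(1+\sigma_1^2/|\sigma|^2\bigr)^{1/3},\\ p_\theta(x)&=q_{\kappa(\sigma)}(x-a)+2\bigl(|x-a|^2-|\sigma|^2\bigr)^2,\\ P_{\theta,c}(\xi)&=p_\theta(x)+L\,|y-\theta x^T-c|^2 .\end{aligned}\tag{2}$$

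**Theorem 1.** *Let*

$$S=\{m\in V^*: m(f^2)\ge0\ \text{ for all }f\in R\},\qquad K=\{m\in S: m(P_{\theta,c})\ge0\ \text{ for all }\theta,c\}.$$

*For every sufficiently large $L$, the cone $K$ is regular and algebraic, and it has a $C^\infty$ normal barrier satisfying (1). It has no hyperbolic lift.*

Scheiderer [6] found convex semialgebraic sets without semidefinite lifts, and the preprint [7] gives hyperbolicity cones without them. Theorem 1 is the next separation in this sequence. The forms $q_\kappa$ are known: they come from the circulant members of Hildebrand's family of extreme copositive matrices [8].

The main difficulty is to keep (1) after adding inequalities at every position and every scale. The variables $y$ make this possible, because the regression of $y$ on $x$ nearly determines which inequality can be active. The theorem concerns exact lifts. Unlike Kriebel's barrier, ours is not presented as a multiple of the logarithm of a polynomial.

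## 2 Geometry and normality

Each $m\in S$ satisfies the Cauchy–Schwarz inequality $m(fg)^2\le m(f^2)m(g^2)$ for $f,g\in R$. Let $\mathrm{ev}_\xi\in V^*$ be evaluation at $\xi$, and let $M$ be the convex cone generated by all evaluations. We write $A\lesssim B$ for $A\le CB$, with $C$ independent of the points and directions under discussion, and $A\asymp B$ when both inequalities hold.

### 2.1 Zeros and symmetries

**Lemma 2.** *The polynomial $p_{(0,\sigma)}$ is nonnegative. Its zeros are the forty points obtained by cyclic shifts from $|\sigma|(2+\kappa)^{-1/2}(\pm1,\pm\sqrt\kappa,\pm1,0,0)$, where $\kappa=\kappa(\sigma)$. Its Hessian is positive definite at each zero.*

*Proof.* Since $1.68<\kappa\le1.75$, we have $\kappa=2\cos\psi$ with $0<\psi<\pi/5$. With $n_j=x_j^2$, comparison of coefficients gives

$$q_\kappa=\Bigl|\sum_{j=1}^5n_j(-e^{i\psi})^j\Bigr|^2+4\cos\tfrac{5\psi}2\Bigl[\cos\tfrac\psi2\,(n_1n_4+n_2n_5)-\cos\tfrac{3\psi}2\,n_1n_5\Bigr].$$

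By cyclic symmetry assume that $n_1$ is least. The bracket is then nonnegative and vanishes only if $n_1=n_2n_5=0$. In that case the first term vanishes exactly when the three remaining consecutive $n_j$ are proportional to $(1,\kappa,1)$. The term $2(|x|^2-|\sigma|^2)^2$ fixes their sum.

At a zero supported on $\{2,3,4\}$, the quadratic part of the bracket is a positive multiple of $x_1^2+x_5^2$. The other two terms contribute the squares of three independent linear forms in the increments of $x_2,x_3,x_4$. ∎

Hence $M\subset K\subset S$. Since $M$ has interior points and $S$ is pointed, $K$ is regular. By compactness there is $c_0>0$ such that, uniformly for $\frac12\le|\sigma|\le2$,

$$\operatorname{dist}(x,p_\theta^{-1}(0))^2\lesssim p_\theta(x),\qquad p_\theta(x)\lesssim|\nabla p_\theta(x)|^2\ \text{ if }p_\theta(x)\le c_0.\tag{3}$$

We also use that $q_\kappa+|x|^4=2X_0+(2-\kappa)X_1+\kappa^2X_2$ is a sum of squares.

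Let $G$ be the group of maps

$$g(x,y)=\bigl(\lambda x+b,\ \lambda^2y+\lambda\tbinom b0x^T+c_1\bigr),\qquad\lambda>0,\ b\in\mathbb R^5,\ c_1\in\mathbb R^{7\times5}.$$

It is transitive, preserves $R$ and $V$, and acts on $V^*$ by $(gm)(f)=m(f\circ g)$. Substitution gives $P_{\theta,c}\circ g=\lambda^4P_{\tilde\theta,\tilde c}$, where $\tilde\theta=(a-b,\sigma)/\lambda$ and $(\theta,c)\mapsto(\tilde\theta,\tilde c)$ is an affine bijection. Thus $G$ preserves $S$ and $K$.

Let $\bar y$ consist of the last two rows of $y$. For $m\in S$ with $m(1)>0$, put

$$\delta(m)=\inf_{\theta,c}m(P_{\theta,c}),\qquad \eta(m)=\min_{\bar c\in\mathbb R^{2\times5}}m(|\bar y-\bar c|^2).$$

Both functions are concave and homogeneous of degree one, and $g$ multiplies both by $\lambda^4$.

### 2.2 The active inequality

**Lemma 3.** *Let $\phi\ge0$ have $C^4$ norm at most $\tau$ on a ball of fixed radius, and let $\phi$ be positive at the centre. Then $|\nabla\sqrt\phi|\le C\sqrt\tau$ and $\nabla^2\sqrt\phi\succeq-C\sqrt\tau\,I$ at the centre.*

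*Proof.* Restrict to a line and rescale, so that $\phi\ge0$ and $|\phi^{(k)}|\le1$ on $[-1,1]$ for $k\le4$. Let $A,B,Z$ be the value and first two derivatives of $\sqrt\phi$ at 0. We may assume $B\ge0$. From $0\le\phi(-A)\le\frac32A^2-2A^2B$ we get $B\le1$. Taylor's formula gives

$$0\le(A+B\lambda)^2+AZ\lambda^2+\tfrac16\phi'''(0)\lambda^3+\lambda^4\qquad(|\lambda|\le1).$$

Put $\lambda_1=\max(B,\sqrt A)$ and $\lambda_2=A/\lambda_1$. Apply the inequality at $\lambda_1$ and at $-\lambda_2$, divide by $|\lambda|^3$, and add. The cubic terms cancel, and the two squares contribute at most $4\lambda_1$ and $\lambda_2$. Hence $0\le(Z+5)(\lambda_1+\lambda_2)$. ∎

Call $m$ *normalized* if

$$m(1)=1,\qquad m(\xi)=0,\qquad |m(\bar yx)|=\varepsilon,\quad\text{where }\varepsilon:=m(|x|^2)>0 .$$

**Lemma 4.** *Let $L$ be large. Suppose that $m\in S$, $m(1)m(|x|^2)>|m(x)|^2$ and $\delta(m)<2\eta(m)$. Then $(\theta,c)\mapsto m(P_{\theta,c})$ has exactly one critical point with value below $2\eta(m)$, and it is a nondegenerate global minimum.*

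*A positive multiple of some $gm$, $g\in G$, is normalized. If $m$ is normalized, then*

$$\varepsilon\lesssim1,\qquad|m-\mathrm{ev}_0|\lesssim\varepsilon,\qquad\eta(m)\asymp\varepsilon,\tag{4}$$

*and at the minimum $c=0$, $|a|\lesssim1$, $\frac34\le|\sigma|\le\frac54$, $p_\theta(0)\lesssim\varepsilon^2$, and the Hessian is $\gtrsim\varepsilon I$.*

*Proof.* In this proof $C$ is also independent of $L$. Arrange $m(1)=1$ and $m(\xi)=0$, and put $\theta^*=(a^*,\sigma^*)=m(yx)/\varepsilon$. Then

$$\Omega:=m(|y-\theta x^T-c|^2)=m(|y-\theta^*x^T|^2)+\varepsilon|\theta-\theta^*|^2+|c|^2 .$$

Call $(\theta,c)$ *active* if $m(P_{\theta,c})<2\eta(m)$. Take an active pair and dilate so that $|\sigma|=1$. Since $\eta\le2\Omega+2\varepsilon$, for $L\ge8$ we have

$$m(p_\theta)+L\Omega/2\le4\varepsilon .$$

With $Z=m(|x-a|^2)=\varepsilon+|a|^2$, we have $m(p_\theta)\ge m(|x-a|^4)-4Z\ge Z^2-4Z$. Thus $Z\le8$. Expanding $p_\theta$ at 0 now gives

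$$m(p_\theta)\ge p_\theta(0)+m(|x|^4)-C\varepsilon-C\sqrt{\varepsilon\,m(|x|^4)} .$$

Consequently

$$\varepsilon+|\theta|\le C,\qquad p_\theta(0)+m(|x|^4)+m(|y|^2)+L\Omega\le C\varepsilon,\qquad|\theta-\theta^*|\le CL^{-1/2}.\tag{5}$$

For large $L$, a further dilation by a factor in $[\frac12,2]$ makes $|\sigma^*|=1$, so that $m$ is normalized. This normalization does not depend on the chosen pair. Hence (5) holds, with a larger $C$, for all active pairs at once.

Cauchy–Schwarz now gives (4); the lower bound on $\eta$ follows from $\varepsilon^2=|m(\bar yx)|^2\le\eta\varepsilon$. All active pairs have $c$ bounded and $\theta$ in the ball $\mathcal B=\{|\theta-\theta^*|\le\frac14\}$, so the infimum is attained.

Put $f(\theta)=p_\theta(0)$. On $\mathcal B$,

$$m(P_{\theta,c})=f(\theta)+\varepsilon k(\theta)+L\varepsilon|\theta-\theta^*|^2+L|c|^2+\text{const},\qquad\|k\|_{C^2}\le C .$$

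At an active critical point, $c=0$ and $|\nabla f(\theta)|\le C\sqrt L\,\varepsilon$. It follows that $\sqrt{f(\theta)}\le C\sqrt L\,\varepsilon$. Indeed, if $f(\theta)\le c_0$ this follows from (3), and otherwise $\sqrt f\le f/\sqrt{c_0}\le C\varepsilon$ by (5).

By Lemma 3, the Hessian of $\sqrt{f+t}$ is at least $-CI$ on $\mathcal B$ for $0<t\le1$. Use $A_1^2\ge A_0^2+2A_0(A_1-A_0)$ for two values of this function and let $t\to0$. This gives

$$f(\theta+d)\ge f(\theta)+\nabla f(\theta)\cdot d-C\sqrt{f(\theta)}\,|d|^2\qquad(\theta,\theta+d\in\mathcal B).$$

Every active critical point therefore satisfies

$$m(P_{\theta+d,c})-m(P_{\theta,0})\ge(L-C\sqrt L)\,\varepsilon|d|^2+L|c|^2\qquad(\theta+d\in\mathcal B).$$

For large $L$ this proves the remaining assertions. ∎

Fix such an $L$; constants may now depend on it. By Lemma 4, the concave function $\delta$ is finite on $\operatorname{int}S$, hence locally Lipschitz there. By the implicit function theorem it is smooth where $\delta<2\eta$. Since the infimum is attained when $\delta=0$,

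$$\operatorname{int}K=\{m\in\operatorname{int}S:\delta(m)>0\}.$$

### 2.3 Finitely many polynomial inequalities

Suppose that $m\in S$ and $m(1)m(|x|^2)=|m(x)|^2$. After applying an element of $G$ we have $m(|x|^2)=0$; when $m(1)=0$, this follows directly from Cauchy–Schwarz. Then $m$ annihilates the monomials in $x$ of degrees 1, 2 and 3, so

$$m(p_\theta)=m(1)p_\theta(0)+m(q_\kappa+2|x|^4)\ge0$$

and $m\in K$. Lemma 4 thus applies to every $m\in S\setminus K$. The number of critical points of $m(P_{\theta,c})$ with negative value is therefore zero on $K$ and one on $S\setminus K$.

To the critical point equations adjoin variables for $\kappa(\sigma)$ and $|\sigma|^{-2}$, and a variable $\lambda$ with $\lambda^2m(P_{\theta,c})=-1$. Real cube roots are unique. We obtain a real algebraic set $\mathcal Z$ over $V^*$ whose fibres are empty over $K$ and have two points over $S\setminus K$.

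Choose a linear form $\ell$ positive on $S\setminus\{0\}$. The set $K_1=K\cap\{\ell=1\}$ is compact and semialgebraic. We prove the following claim by induction on $\dim\mathcal Y$.

*For each algebraic set $\mathcal Y\subset\{\ell=1\}$ there are finitely many polynomials, nonnegative on $K_1$, at least one of which is negative at each point of $(S\cap\mathcal Y)\setminus K$.*

We may assume that $\mathcal Y$ is irreducible and that $S\cap\mathcal Y$ is Zariski dense in it. Let $\mathcal Z_1\subset\mathcal Z$ be the Zariski closure of the part of $\mathcal Z$ over $S\cap\mathcal Y$. There is nothing to prove if $\mathcal Z_1$ is empty. Since $\dim\mathcal Z_1\le\dim\mathcal Y$, the generic fibre of $\mathcal Z_1$ is given by a finite reduced algebra over $\mathbb R(\mathcal Y)$. Write this algebra as $\mathbb R(\mathcal Y)[T]/(f)$ with $f$ monic and squarefree.

Off a proper algebraic subset $\mathcal Y_1\subset\mathcal Y$, the real points of a fibre correspond to the real roots of $f$, and the discriminant of $f$ is nonzero. Its sign is $(-1)^n$, where $n$ is the number of conjugate pairs of nonreal roots. On $(S\cap\mathcal Y)\setminus\mathcal Y_1$ this sign therefore distinguishes the points of $K$ from the others. Multiplying by a square and a sign, we obtain a polynomial $g$ that is nonnegative on $K_1\cap\mathcal Y$ and negative on $(S\cap\mathcal Y)\setminus(K\cup\mathcal Y_1)$.

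Let $d$ be a sum of squares with zero set $\mathcal Y$. On the compact set $K_1\cap\{g\le0\}$, every zero of $d$ is a zero of $g$. Łojasiewicz's inequality [10, Corollary 2.6.7] gives $|g|^{2k+1}\le Cd$ there for some $k$ and $C$. Thus $g^{2k+1}+Cd$ is nonnegative on $K_1$ and has the sign of $g$ on $\mathcal Y$. The induction hypothesis handles $\mathcal Y_1$, which proves the claim.

Take $\mathcal Y=\{\ell=1\}$ and homogenize with $\ell$. Together with the principal minors that define $S$, the resulting polynomials define $K$. Hence $K$ is algebraic.

### 2.4 The barrier

Consider the following vectors of 70 polynomials, where now $\theta=(a,\sigma)$ ranges over all of $\mathbb R^7$:

$$w=(y,\ \bar y,\ xx^T),\qquad\ell_\theta=(\theta x^T,\ 0,\ ax^T+xa^T).$$

Let $W_1$ be spanned by the $\ell_\theta$ and the constant vectors, and let $W=\mathbb Rw+W_1$. Both spaces are $G$-invariant, because $w\circ g=\lambda^2w+\lambda\ell_{(b,0)}+\text{const}$.

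For a positive definite $70\times70$ matrix $\Lambda$, write $\langle f_1,f_2\rangle_\Lambda=f_1^T\Lambda f_2$. For $U=W$ or $W_1$, let $F_{U,\Lambda}(m)$ be minus the logarithm of the determinant of the form $m(\langle\cdot,\cdot\rangle_\Lambda)$ in a fixed basis of $U$. Define $F_S$ in the same way from the form $m(f_1f_2)$ on $R$.

Let $\Lambda$ range over $I$ and the matrices $I+t_0B$, where $B$ runs through an orthonormal basis of the symmetric matrices and $0<t_0\le\frac12$. Choose a smooth $\chi\ge0$ on $(0,\infty)$ with $\chi(t)=-\log t$ for $t\le\frac12$ and $\chi(t)=0$ for $t\ge1$. Put

$$F_0=-\log m(1)+\sum_\Lambda(F_{W,\Lambda}+F_{W_1,\Lambda}),\qquad F_1=\chi(\delta/\eta),\qquad F=F_S+NF_0+F_1 .\tag{6}$$

Each term is smooth on $\operatorname{int}K$, is logarithmically homogeneous, and changes by a constant under each element of $G$. Section 3 proves (1) for small $t_0$ and large $N$. We check here that normality then follows.

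Homogeneity gives $D^3F(m)[m,u,u]=-2D^2F(m)[u,u]$, so $F$ is convex. The terms in (6) are bounded below on bounded sets. At a boundary point of $K$, either the determinant in $F_S$ vanishes, or the point lies in $\operatorname{int}S$ and $\delta=0<\eta$. Hence $F\to\infty$ at the boundary. Moreover, if $m\in\operatorname{int}K$ and $m-v\in\partial K$, then

$$F(m-tv)\ge-\log(1-t)-O(1)\qquad(t\uparrow1).$$

Write $\|v\|_m^2=D^2F(m)[v,v]$. Since $m-tv=(1-t)m+t(m-v)$, inequality (1) gives $D^2F(m-tv)\preceq(1-t)^{-2}D^2F(m)$. Integrating twice,

$$F(m-tv)\le-\|v\|_m^2\log(1-t)+O(1).$$

Thus $\|v\|_m\ge1$. It follows that $m\pm v\in K$ whenever $\|v\|_m\le1$, and pointedness makes the Hessian positive definite. Taking $h=\|v\|_m\,m\pm v$ in (1) gives

$$|D^3F(m)[v,u,u]|\le2\|v\|_m\|u\|_m^2 .$$

The gradient bound follows from logarithmic homogeneity. So $F$ is a normal barrier.

## 3 The negative-curvature estimate

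Given $m\in\operatorname{int}S$ and $u\in V^*$, define an operator $\Pi_U$ on $U$ by $m(\langle\Pi_Uf_1,f_2\rangle_\Lambda)=u(\langle f_1,f_2\rangle_\Lambda)$. Let $(e_i)$ be an orthonormal basis for $m(\langle\cdot,\cdot\rangle_\Lambda)$. Differentiating the log-determinant gives, for $h\in S$ and $0\ne f\in U$,

$$-D^3F_{U,\Lambda}(m)[h,u,u]=2\sum_ih(|\Pi_Ue_i|_\Lambda^2)\ge\frac{2\,h(|\Pi_Uf|_\Lambda^2)}{m(|f|_\Lambda^2)}\ge0 .\tag{7}$$

The same computation applies to $F_S$ and to $-\log m(1)$. Thus (1) holds where $\delta>\eta$.

For the rest of this section fix $m\in\operatorname{int}K$ with $\delta\le\eta$, a point $h\in K$, and $u\in V^*$. By Lemma 4 and invariance we may assume that $m$ is normalized. By continuity and scaling we may assume that $h\in\operatorname{int}K$ and $h(1)=1$. We will define a quantity $E\ge0$ and prove

$$-D^3F_0(m)[h,u,u]\ge E/C,\qquad-D^3F_1(m)[h,u,u]\ge-CE .\tag{8}$$

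These two inequalities give (1) for $N\ge C^2$.

### 3.1 The gain from the determinants

Put

$$r=(x,\ y,\ xx^T-m(xx^T)),\qquad\omega=h(|r|^2).$$

Then $m(r)=0$. From $\varepsilon=h(|x|^2)-h(|x|^2-\varepsilon)$, (4) and Cauchy–Schwarz,

$$\varepsilon^2\lesssim\omega,\qquad|h-\mathrm{ev}_0|\lesssim\sqrt\omega+\omega .\tag{9}$$

Let $w_\Lambda=w-m(w)-\ell_{\theta_\Lambda}$ be the component of $w$ orthogonal to $W_1$ for the form $m(\langle\cdot,\cdot\rangle_\Lambda)$. We have $m(|\ell_\theta|_\Lambda^2)\asymp\varepsilon|\theta|^2$ and $m(|w|^2)\lesssim\varepsilon$. The normal equations, divided by $\varepsilon$, show that $\theta_\Lambda$ is uniformly bounded and uniformly Lipschitz in $\Lambda$.

For $\Lambda=I$, the $\sigma$-component of $\theta_\Lambda$ is $m(\bar yx)/\varepsilon$, a unit vector. Hence $|\sigma_\Lambda|\ge\frac12$ when $t_0$ is small. Both $\bar y$ and $\bar y-\sigma_\Lambda x^T$ occur in $w_\Lambda$, so $x$ can be recovered from $w_\Lambda$. Therefore **each of $w_\Lambda$ and $r$ is a uniformly bounded linear function of the other.** In particular $d_\Lambda:=m(|w_\Lambda|_\Lambda^2)\asymp\varepsilon$.

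Define

$$\rho_\Lambda=u(|w_\Lambda|_\Lambda^2)/d_\Lambda,\qquad\rho=\rho_I,\qquad v=u-\rho m .$$

For $j=0,1,2$, sum over the monomials $\xi^\gamma$ of $V$, with $|\gamma|$ the ordinary degree, and put

$$U_j=\sum_\gamma\varepsilon^{\max(j-|\gamma|,0)}|v(\xi^\gamma)|,\qquad Y=\frac{U_1}{\varepsilon}+\frac{U_2}{\varepsilon^{3/2}} .$$

Note that $U_0\lesssim Y$. The quantity in (8) is

$$E=u(1)^2+\omega Y^2+\varepsilon^{-1}h\bigl(|u(r)+\rho r|^2\bigr).\tag{10}$$

**Lemma 5.** *If $t_0$ is small enough, then $T:=-D^3F_0(m)[h,u,u]\gtrsim E$.*

*Proof.* The term $-\log m(1)$ gives $u(1)^2\le T$. For $f\in W_1$,

$$\Pi_Wf-\Pi_{W_1}f=w_\Lambda\,u(\langle w_\Lambda,f\rangle_\Lambda)/d_\Lambda .$$

Apply (7) to both spaces, first with $f$ constant and then with $f=\ell_\theta$. This gives

$$\omega|u(r)|^2\lesssim\varepsilon^2T,\qquad\omega\,u(\langle w_\Lambda,\ell_\theta\rangle_\Lambda)^2\lesssim\varepsilon^3|\theta|^2T .\tag{11}$$

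Next, $\Pi_Ww_\Lambda=\rho_\Lambda w_\Lambda+u(w_\Lambda)+\ell_b$, where $b\in\mathbb R^7$ solves $m(\langle\ell_b,\ell_\theta\rangle_\Lambda)=u(\langle w_\Lambda,\ell_\theta\rangle_\Lambda)$ for all $\theta$. By (11), $h(|\ell_b|^2)\lesssim\omega|b|^2\lesssim\varepsilon T$. Hence (7) with $f=w_\Lambda$ yields

$$h\bigl(|u(r)+\rho_\Lambda r|^2\bigr)\lesssim\varepsilon T .$$

The case $\Lambda=I$ bounds the last term of $E$. Comparing a general $\Lambda$ with $I$ gives $\omega(\rho_\Lambda-\rho)^2\lesssim\varepsilon T$, that is,

$$\omega\,v(|w_\Lambda|_\Lambda^2)^2\lesssim\varepsilon^3T .\tag{12}$$

For $\Lambda=I+t_0B$ we have $w_\Lambda=w_I+t_0\ell_\theta$ with $\theta$ bounded. Since $v(|w_I|^2)=0$ and $m(w_I\cdot\ell_\theta)=0$,

$$v(|w_\Lambda|_\Lambda^2)=t_0\,v(w_I^TBw_I)+2t_0\,u(w_I\cdot\ell_\theta)+O\bigl(t_0^2|v(rr^T)|\bigr).$$

Also $|v(rr^T)|\lesssim\max_B|v(w_I^TBw_I)|$. All constants so far are independent of small $t_0$. Fix $t_0$ so small that the error term can be absorbed. Then (11) and (12) give $\omega|v(rr^T)|^2\lesssim\varepsilon^3T$.

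It remains to bound $Y$. We have $v(r)=u(r)$ and $\varepsilon v(1)=v(|x|^2)-v(|x|^2-\varepsilon)$. Each monomial in $V$ of ordinary degree at least two is a product of two entries of $r$, each shifted by an $O(\varepsilon)$ constant. Thus

$$U_2\lesssim|v(rr^T)|+\varepsilon|u(r)|,\qquad U_1\lesssim|u(r)|+U_2 .$$

With (11) this gives $\omega Y^2\lesssim T$. ∎

### 3.2 Motion of the minimizer

By Lemma 4 and (3), one of the forty branches $z(\sigma)$ of zeros of $p_{(0,\sigma)}$ satisfies $|a+z(\sigma)|\lesssim\varepsilon$ at the minimizer. Replace $(\theta,c)$ by the coordinates

$$\vartheta=(\alpha,\sigma),\qquad\alpha=\bigl(a+z(\sigma),\ c+\theta\,(a+z(\sigma))^T\bigr)\in\mathbb R^{40}.$$

This change and its inverse have bounded derivatives on bounded sets with $\frac12\le|\sigma|\le2$. The polynomial $P_\vartheta$ has a zero at $\xi=\alpha$, where its Hessian $Q(\vartheta)$ is uniformly positive definite. At the minimizer $|\alpha|\lesssim\varepsilon$, so $m=\mathrm{ev}_\alpha+O(\varepsilon)$.

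Say that a smooth family $f_\vartheta\in V$ *vanishes doubly* if $f_\vartheta$ and its $\xi$-gradient vanish at $\xi=\alpha$ for every $\vartheta$. Examples are $P_\vartheta$ and $\partial_\sigma P_\vartheta$. A $\vartheta$-derivative $\partial f$ involving $i\le2$ differentiations in $\alpha$ vanishes to order $2-i$ at $\alpha$. At the minimizer, therefore,

$$|v(\partial f)|\lesssim U_{2-i},\qquad\text{and}\qquad|m(\partial f)|\lesssim\varepsilon\ \text{ if }i\le1.\tag{13}$$

From now on $\nabla$ denotes differentiation in $\vartheta$. The Hessian $\mathcal H=m(\nabla^2P)$ equals $\operatorname{diag}(Q,0)+O(\varepsilon)$, and it is $\gtrsim\varepsilon I$ by Lemma 4. These two facts give $\mathcal H\gtrsim\operatorname{diag}(I,\varepsilon I)$. The off-diagonal blocks of $\mathcal H$ are $O(\varepsilon)$. By block inversion, the $\sigma\sigma$ block of $\mathcal H^{-1}$ is $O(1/\varepsilon)$ and its other blocks are $O(1)$.

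Regard the minimizer $\vartheta$ as a function of $m$. **Dots denote derivatives at $\lambda=0$ along $m+\lambda u$, and primes denote derivatives along $m+\lambda v$.** Every function $f$ of $m$ that is homogeneous of degree zero satisfies

$$\dot f=f',\qquad\ddot f=f''-2\rho f' .\tag{14}$$

Differentiating $m(\nabla P)=0$ gives $\mathcal H\vartheta'=-v(\nabla P)$. Put $\Delta=\mathcal H[\vartheta',\vartheta']^{1/2}$. Then

$$\delta'=v(P)=O(U_2),\qquad\ddot\delta=\delta''=-\Delta^2 .$$

By (13), $\Delta^2\lesssim U_1|\alpha'|+U_2|\vartheta'|$. With the lower bound on $\mathcal H$, we obtain

$$|\alpha'|\lesssim\Delta,\qquad|\vartheta'|\lesssim\Delta/\sqrt\varepsilon,\qquad\Delta\lesssim\varepsilon Y .\tag{15}$$

For a doubly vanishing family, (13), (15) and the chain rule give

$$[m(f_\vartheta)]'=O(\varepsilon^{3/2}Y),\qquad[m(f_\vartheta)]''=m(\nabla f)\cdot\vartheta''+O(\varepsilon Y\Delta).\tag{16}$$

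Now differentiate $m(\nabla P)=0$ twice. By (16) with $f=\partial_\sigma P$, the $\sigma$-components of $\mathcal H\vartheta''$ are $O(\varepsilon Y\Delta)$. Its $\alpha$-components are $O(U_0|\alpha'|+U_1|\vartheta'|+|\vartheta'|^2)=O(Y\Delta)$. The bounds on $\mathcal H^{-1}$ give

$$|\vartheta'|^2+|\vartheta''|\lesssim Y\Delta .\tag{17}$$

We need more precise information on $\alpha$. We have $-Q^{-1}\partial_\alpha P=\xi-\alpha+f_\vartheta$, where the entries of $f_\vartheta$ vanish doubly. Stationarity in $\alpha$ thus reads $m(1)\alpha=m(\xi)+m(f_\vartheta)$. By (13), (16) and (17),

$$\alpha'+v(1)\alpha=v(\xi)+O(\varepsilon^{3/2}Y),\qquad\alpha''+2v(1)\alpha'=O(\varepsilon Y\Delta).$$

Here $v(1)=u(1)-\rho$ and $v(\xi)=u(\xi)$. Also $|u(1)|+\varepsilon Y\lesssim\sqrt E$ by (9). Using (14), we conclude that

$$\dot\alpha-\rho\alpha=u(\xi)+O(\sqrt{\varepsilon E}),\qquad|\ddot\alpha|\lesssim\Delta\sqrt E .\tag{18}$$

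### 3.3 Splitting the derivative in the cone direction

The directional derivative $s=D\delta(m)[h]$ equals $h(P_\vartheta)$ at the minimizer.

**Lemma 6.** *Near the minimizer, $h(P_\vartheta)=|\Xi(\vartheta)|^2+\mu(\vartheta)$ for a smooth vector function $\Xi$ and a smooth function $\mu>0$ with*

$$|\ddot\Xi|\le C\Delta\sqrt E,\qquad(\sqrt\mu)^{\cdot\cdot}\ge-C\Delta\sqrt E .\tag{19}$$

*Moreover,*

$$s\lesssim\omega,\qquad|\dot s-2\rho s|\lesssim\sqrt{\omega\varepsilon E},\qquad|\ddot s-2\rho\dot s+2\rho^2s|\lesssim\varepsilon E .\tag{20}$$

*Proof.* We construct the splitting together with a number $\tau$ such that

$$\tau\le\omega,\qquad\tau\rho^2\lesssim\varepsilon E,\qquad\mu>0\ \text{ and }\ \|\mu\|_{C^4}\lesssim\tau\ \text{ on a ball of fixed radius}.\tag{21}$$

Let $\omega_0>0$ be a small constant.

*Case $\omega\ge\omega_0$.* Take $\Xi=0$, $\mu=h(P_\vartheta)$ and $\tau=\omega$. Then $\mu>0$ because $h\in\operatorname{int}K$, and $|h|\lesssim\omega$ by (9). Since $|u(r)|\lesssim U_1\le\varepsilon Y$,

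$$\omega\rho^2\le2\varepsilon E+2|u(r)|^2\lesssim\varepsilon E .$$

*Case $\omega<\omega_0$.* Put $\beta=h(\xi)$ and $\tau=h(|r-h(r)|^2)$. The last term of (10) gives

$$|u(\xi)+\rho\beta|^2+\tau\rho^2\le\varepsilon E .\tag{22}$$

For monomials $f_1,f_2\in R$, Cauchy–Schwarz gives $|h(f_1f_2)-h(f_1)h(f_2)|\le\tau$. Applying this first to $x_ix_j$ and then to all products yields $|h-\mathrm{ev}_\beta|\lesssim\tau$.

By (9), $h$ and $\mathrm{ev}_\beta$ are close to $\mathrm{ev}_0$, and $\alpha$ is close to 0. The function $\alpha\mapsto\mathrm{ev}_0(P_{(\alpha,\sigma)})$ has a nondegenerate minimum at 0, uniformly for $\frac12\le|\sigma|\le2$. For small $\omega_0$, the implicit function theorem gives a unique nearby minimizer $\alpha_h(\sigma)$ of $\alpha\mapsto h(P_{(\alpha,\sigma)})$. Let $\mu(\sigma)$ be the minimum value, which is positive because $h\in\operatorname{int}K$. Taylor's formula and a matrix square root give

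$$h(P_\vartheta)=\mu(\sigma)+|A(\vartheta)\zeta|^2,\qquad\zeta=\alpha-\alpha_h(\sigma),\qquad\|A\|_{C^2}\lesssim1 .$$

Put $\Xi=A\zeta$. The functions $\mu$ and $\alpha_h$ depend smoothly on $(h,\sigma)$, and for $h=\mathrm{ev}_\beta$ they equal $0$ and $\beta$. Hence $\mu$ and $\alpha_h-\beta$ have $C^4$ norm $O(\tau)$. This proves (21).

In both cases, (14), (15), (17) and (21) imply

$$\sqrt\tau\,(|\rho|+|\dot\vartheta|)\lesssim\sqrt{\varepsilon E},\qquad\sqrt\tau\,(|\dot\vartheta|^2+|\ddot\vartheta|)\lesssim\Delta\sqrt E,\qquad\sqrt\omega\,\Delta\lesssim\varepsilon\sqrt E .\tag{23}$$

Lemma 3 and the chain rule now give the second inequality of (19). The bounds (23) also give (20) with $\mu$ in place of $s$. This completes the first case.

In the second case, (9), (18), (22) and (23) give

$$|\zeta|\lesssim\sqrt\omega,\qquad|\dot\zeta-\rho\zeta|\lesssim\sqrt{\varepsilon E},\qquad|\ddot\zeta|\lesssim\Delta\sqrt E .$$

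Applying (14) to $A$, we have

$$\dot\Xi-\rho\Xi=A'\zeta+A(\dot\zeta-\rho\zeta),\qquad\ddot\Xi=A''\zeta+2A'(\dot\zeta-\rho\zeta)+A\ddot\zeta .$$

Here $|A'|\lesssim\Delta/\sqrt\varepsilon$ and $|A''|\lesssim Y\Delta$. Thus $\Xi$ satisfies the same three bounds as $\zeta$. For $s_1=|\Xi|^2$,

$$\dot s_1-2\rho s_1=2\,\Xi\cdot(\dot\Xi-\rho\Xi),\qquad\ddot s_1-2\rho\dot s_1+2\rho^2s_1=2|\dot\Xi-\rho\Xi|^2+2\,\Xi\cdot\ddot\Xi .$$

So $s_1$ satisfies (20), and hence so does $s=s_1+\mu$. ∎

The bounds (20) also hold for $s=D\eta(m)[h]$. Indeed, as a function of $m$ this derivative is $h(|\bar y-m(\bar y)/m(1)|^2)$. At our point it equals $h(|\bar y|^2)$, and

$$\begin{aligned}\dot s-2\rho s&=-2h\bigl(\bar y\cdot(u(\bar y)+\rho\bar y)\bigr),\\ \ddot s-2\rho\dot s+2\rho^2s&=2h\bigl(|u(\bar y)+\rho\bar y|^2\bigr)+4u(1)\,h(\bar y)\cdot u(\bar y).\end{aligned}$$

Now use (10) and $|u(\bar y)|\le\varepsilon Y$. We also record that $\eta'=v(|\bar y|^2)=O(U_2)$ and $\eta''=-2|u(\bar y)|^2=O(\varepsilon^2Y^2)$.

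### 3.4 The loss from the cut-off

Where $\delta<\eta/2$, we have $F_1=-\log\delta+\Phi(\delta,\eta)$ with $\Phi=\log\eta$. Where $\eta/2\le\delta\le\eta$, put $\Phi=\chi(\delta/\eta)=F_1$. In both regions the partial derivatives of $\Phi$ of order $k=1,2,3$ are $O(\varepsilon^{-k})$, by (4).

The derivative of $\Phi(\delta,\eta)$ in direction $h$ is a sum of two terms $\phi s$. Here $s$ is $D\delta[h]$ or $D\eta[h]$, and $\phi$ is the corresponding partial derivative of $\Phi$. As a function of $m$, $\phi$ is homogeneous of degree $-1$, and

$$|\phi|\lesssim1/\varepsilon,\qquad|\phi'|\lesssim Y/\sqrt\varepsilon,\qquad|\phi''|\lesssim Y^2 .$$

Homogeneity gives $\phi'=\dot\phi+\rho\phi$ and $\phi''=\ddot\phi+4\rho\dot\phi+2\rho^2\phi$. By (20),

$$(\phi s)^{\cdot\cdot}=\phi\,(\ddot s-2\rho\dot s+2\rho^2s)+2\phi'(\dot s-2\rho s)+\phi''s=O(E).$$

It remains to treat $-\log\delta$, whose contribution to $-D^3F_1[h,u,u]$ is $(D\delta[h]/\delta)^{\cdot\cdot}$. Use the splitting in Lemma 6. For $Z=\Xi$ and for $Z=\sqrt\mu$, (19) gives

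$$\Bigl(\frac{|Z|^2}\delta\Bigr)^{\cdot\cdot}=\frac2\delta\Bigl|\dot Z-\frac{\dot\delta}\delta Z\Bigr|^2+\frac{2Z\cdot\ddot Z}\delta+\frac{|Z|^2\Delta^2}{\delta^2}\ \ge\ \Bigl(\frac{|Z|\Delta}\delta\Bigr)^2-2C\sqrt E\,\frac{|Z|\Delta}\delta\ \ge\ -C^2E .$$

This proves the second inequality of (8). The first is Lemma 5. Thus $F$ satisfies (1) for large $N$.

## 4 Excluding every hyperbolic lift

We use Gårding's theory [9] in the following form. If a homogeneous polynomial $H$ is hyperbolic in direction $e$, its closed hyperbolicity cone

$$\Gamma=\{z: H(z+\lambda e)\ne0\ \text{ for all }\lambda>0\}$$

is convex. Its interior is the component of $\{H\ne0\}$ containing $e$, and $H$ has no complex zero with real part in $\operatorname{int}\Gamma$. Conversely, a real form with no zero whose real part lies in a given open convex cone is, up to sign, hyperbolic in every direction of that cone.

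**Lemma 7.** *Let $J$ be a linear map such that $J^{-1}\Gamma$ has nonempty interior $U$. Write $H(Jz+\lambda e)=\lambda^kH_J(z)+O(\lambda^{k+1})$ with $H_J\ne0$. Then the form $H_J$ has no zero with real part in $U$, and it vanishes on $\partial U$. In particular, $J^{-1}\Gamma$ is the hyperbolicity cone of a form of degree at most $\deg H$.*

*Proof.* For $\lambda>0$, the polynomial $\lambda^{-k}H(Jz+\lambda e)$ has no zero with $\operatorname{Re}z\in U$. Hurwitz's theorem gives the first assertion. If $Jz\in\Gamma$ and $H_J(z)\ne0$, then all roots of $\lambda\mapsto\lambda^{-k}H(Jz+\lambda e)$ are negative. This persists near $z$, so $z\in U$. ∎

The invariance of $K$ allows us to remove auxiliary variables.

**Lemma 8.** *If $K$ has a hyperbolic lift, then some hyperbolicity cone $\Gamma\subset V^*$ satisfies $M\subset\Gamma\subset K$.*

*Proof.* Homogenize the lift with one nonnegative variable. The image is unchanged because $K$ is a closed convex cone. By Lemma 7, $K=\pi\tilde\Gamma$ for a linear map $\pi$ and a hyperbolicity cone $\tilde\Gamma$.

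Choose a semialgebraic map $A(\xi)\in\tilde\Gamma$ with $\pi A(\xi)=\mathrm{ev}_\xi$. Such a map is analytic on a nonempty open set [10]. Since $G$ is transitive and preserves $K$, we may assume that it is analytic on a ball about 0.

Work in the span of the values of $A$ on this ball. The linear functions of $A(\xi)$ form a finite-dimensional space of analytic functions containing $V$. Extend the monomial basis of $V$ by functions $g_j$. By subtracting Taylor polynomials and taking linear combinations, arrange that their lowest weighted-homogeneous parts $g_j^0$ have weights greater than 4 and are linearly independent. In these coordinates,

$$A(\xi)=\bigl(\mathrm{ev}_\xi,(g_j(\xi))_j\bigr),$$

and $\pi$ is the first projection.

Let $M^0$ be the convex cone generated by the points $A^0(\xi)=(\mathrm{ev}_\xi,(g_j^0(\xi))_j)$, $\xi\in\mathbb R^{40}$. Let $D_t$ multiply each coordinate by $t$ raised to its weight. Then $D_t^{-1}A(tx,t^2y)\to A^0(\xi)$ as $t\downarrow0$. An interior point $z$ of $M^0$ is interior to the cone generated by finitely many $A^0(\xi)$. Hence $D_tz\in\tilde\Gamma$ for all small $t>0$.

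The interior of $M^0$ consists of the functionals on $V^0=V+\operatorname{span}\{g_j^0\}$ that are positive on all nonzero nonnegative polynomials. Write $f_d$ for the weight-$d$ part of $f\in V^0$. Given $m_1,\dots,m_n\in\operatorname{int}M$, define a linear map $J_0$ by

$$(J_0m)(f)=m(f_0+\dots+f_4)+m(1)\sum_{d>4}b_d\int_{|\xi|\le1}f_d .$$

If $f\ge0$ has weighted degree at most $d$, then $f_d\ge0$, so its integral is positive unless $f_d=0$. By compactness, we can therefore choose $b_5,b_6,\dots$ successively so large that every $J_0m_i$ lies in $\operatorname{int}M^0$.

For small $t$, the map $J=D_tJ_0$ sends all the $m_i$ into $\tilde\Gamma$. The map $\pi J$ is a dilation from $G$, so $J^{-1}\tilde\Gamma\subset K$.

Apply this construction to the initial segments of a dense sequence in $\operatorname{int}M$. Lemma 7 gives forms $H_n$ of bounded degree whose hyperbolicity cones $\Gamma_n$ lie in $K$. Each compact subset of $\operatorname{int}M$ lies in $\operatorname{int}\Gamma_n$ for large $n$. After scaling and passing to a subsequence, $H_n$ converges to a nonzero form $H$ of the same degree.

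By Hurwitz's theorem, $H$ has no zero with real part in $\operatorname{int}M$. It therefore has a hyperbolicity cone $\Gamma\supset M$. By continuity of roots, each point of $\operatorname{int}\Gamma$ lies in $\Gamma_n$ for large $n$. Thus $\Gamma\subset K$. ∎

**Lemma 9.** *No hyperbolicity cone $\Gamma$ satisfies $M\subset\Gamma\subset K$.*

*Proof.* Suppose that $\Gamma$ is such a cone, with polynomial $H$ and direction $e$. Let $|\sigma|=1$. For $f\in V$, average $f\bigl(x,\binom0\sigma x^T\bigr)$ over sign changes and cyclic shifts of $x$. On the unit sphere the result agrees with a unique combination $\sum_{k=0}^2f_k(\sigma)X_k$, whose coefficients are polynomial in $\sigma$. Define

$$J_\sigma:\mathbb R^3\to V^*,\qquad(J_\sigma z)(f)=\sum_{k=0}^2f_k(\sigma)z_k .$$

Let $\mathcal T\subset\mathbb R^3$ be the convex cone generated by the vectors $(X_0,X_1,X_2)(x)$. Then $J_\sigma\mathcal T\subset M$. The cone $\mathcal T$ contains $(1,0,0)$, $(2,1,0)$ and

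$$\gamma(k)=(2+k^2,\ 2k,\ 1)\qquad(k\ge0),$$

so it has interior points.

With $\kappa=\kappa(\sigma)$, the inequality $m(P_{(0,\sigma),0})\ge0$ shows that $J_\sigma^{-1}\Gamma$ lies in the half-space

$$z_0-\kappa z_1+(\kappa^2-2)z_2\ge0 .$$

The left side equals $(k-\kappa)^2$ at $\gamma(k)$. Hence $\gamma(\kappa)$ is a boundary point of $J_\sigma^{-1}\Gamma$.

Let $H_\sigma(z)$ be the lowest coefficient of $H(J_\sigma z+\lambda e)$ in $\lambda$ that does not vanish identically for $|\sigma|=1$ and $z\in\mathbb R^3$. It is polynomial in $(\sigma,z)$. For all but finitely many $\sigma$ it is a nonzero form in $z$, and then it is the form $H_{J_\sigma}$ of Lemma 7. Therefore

$$H_\sigma\bigl(\gamma(\kappa(\sigma))\bigr)=0\qquad(|\sigma|=1).$$

Parametrize $\sigma=(1-t^2,2t)/(1+t^2)$. By (2), $\kappa(\sigma)$ is a root of

$$64(2-k)^3-\frac{2(1+t^4)}{(1+t^2)^2}\in\mathbb R(t)[k].$$

The fraction is not a cube in $\mathbb R(t)$, so this cubic is irreducible. It shares a root with $H_\sigma(\gamma(k))$ for every real $t$, and hence divides it. Fix $t$ outside a finite set, so that $H_\sigma\ne0$ and the divisibility specializes. Then $H_\sigma(\gamma(k_1))=0$ for the nonreal root

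$$k_1=2-e^{2\pi i/3}(2-\kappa),\qquad\operatorname{Re}k_1>2 .$$

The real and imaginary parts of $\gamma(k_1)$ span the kernel of

$$\ell(z)=z_0-(\operatorname{Re}k_1)z_1+(|k_1|^2-2)z_2 .$$

Since $\ell(1,0,0)>0>\ell(2,1,0)$, this kernel meets $\operatorname{int}\mathcal T$. Some complex multiple of $\gamma(k_1)$ therefore has real part in $\operatorname{int}\mathcal T\subset\operatorname{int}J_\sigma^{-1}\Gamma$. The form $H_\sigma$ vanishes at that multiple, contradicting Lemma 7. ∎

Lemmas 8 and 9 exclude a hyperbolic lift of any dimension and any degree. This completes the proof of Theorem 1.

## Verification, attribution, and research status

The proof uses no machine computation. The constants are chosen in the order $L$, $t_0$, $N$, and we have not evaluated them or tried to minimize the dimension. We leave open whether a cone without a hyperbolic lift can have a negative-curvature barrier of the form $-\log p$ with $p$ a polynomial.

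Two ideas are adapted from Kriebel [2]: correcting curvature by additional logarithmic terms, and contradicting hyperbolicity through divisibility by a cubic with nonreal roots. Testing a lift at a generic point and a small scale is Scheiderer's method [6]. Lemma 8 is also related to the use of analytic selections and positive extensions in [7], which concerns semidefinite lifts.

Lemma 3 and the splitting in Lemma 6 follow the treatment of nonnegative functions by Fefferman and Phong [12]. The induction in Section 2.3 is the pasting argument behind Bröcker's criterion for basic sets [11]. Its use of signs to count real points of fibres is in the spirit of [13].

**AI and review disclosure.** This paper was produced by an AI system. It has not been refereed or checked with a proof assistant.
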